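# WHICH DENSITY DOES ADAPTIVE WEIGHTING GENERATE? A FINE-SCALE TEMPERING LAW FOR ONE-STEP FLOW MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One-step flow models are commonly trained with residual-dependent weights. These weights move the regression target, but their effect on the generated density has remained unclear. We show that, at the population level, they raise the fine structure of the data density to a power $\beta$. This power is the factor by which the weight shrinks the total variance of a standard Gaussian. For MeanFlow's rule with exponent $p$ in dimension $d>2p$, it tends to $d/(d-2p)$ as the offset vanishes.

We prove a global and a local form of this law. Let the data density be proportional to $e^H\gamma$, where $\gamma$ is standard Gaussian and $H$ is a band-limited stationary Gaussian field with bounded variance and spectral density at most $a^2(1+|\xi|)^{-d}$. In fixed dimension, the generated law is within expected total variation $O(a)$ of the law proportional to $e^{\beta H}\gamma$, although its distance from the data can be arbitrarily close to one. For any positive Hölder density $\rho$, every smooth stationary flow of linear growth generates $\rho^\beta$ times a factor of higher Hölder regularity. A one-parameter change to the weight gives $\beta=1$ and keeps its decay at large residuals.

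## 1 INTRODUCTION

Flow matching generates the data distribution because squared-error regression returns a conditional mean (Lipman et al., 2023). Successful one-step methods depart from squared error. MeanFlow and improved MeanFlow (iMF) multiply each squared residual $R$ by the detached weight $(R+\varepsilon)^{-p}$ (Geng et al., 2025; 2026). The pseudo-Huber loss of consistency training corresponds to $p=1/2$ (Song & Dhariwal, 2024).

Anonymous (2027) describes what such weights do at one input. They select a new conditional law of the target, whose total variance is no larger than the original when $p\le1$. That paper also observes large changes in generated proportions, but its theorem stops at the conditional law. A sample accumulates the selection over every noise level, along a trajectory that the selection itself has changed.

We carry out this accumulation and find that the variance ratio becomes an inverse temperature. For a radial weight $\eta$, define

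$$\beta=\frac{d\;\mathbb E\,\eta(|G|^2)}{\mathbb E\big[|G|^2\eta(|G|^2)\big]},\qquad G\sim\mathcal N(0,I_d).\tag{1}$$

Our contributions concern population stationary points and smooth, polynomially varying weights:

- **The generated law.** On Gaussian random landscapes with bounded total variance and small variance at each scale, the generator samples the landscape at inverse temperature $\beta$, up to a small total variation error (Theorem 1). Convexity of the loss is not needed.
- **A local law for all Hölder densities.** Wherever the data density $\rho$ is positive and Hölder continuous, a smooth stationary flow generates $\rho^\beta$ times a smoother factor (Theorem 3). If $\beta\ne1$, such a flow can reproduce $\rho$ there only if $\rho$ is infinitely differentiable.
- **Temperature-neutral weighting.** The scalar condition $\beta=1$ removes the tempering in both settings. It can be met by weights that decay like $R^{-p}$ (Section 4).

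For $p\le1/2$, we also compute exactly how weighting transforms the exponent of a radial power-law singularity (Section 5).

## 2 RELATED WORK

**Weighting and regression targets.** Bregman losses preserve the marginal field (Holderrieth et al., 2025), and Kim et al. (2025) observe that pseudo-Huber training changes marginals. Our starting point is the conditional analysis of Anonymous (2027): the constant (1) is its ratio $T_{\mathbb P}/T_{\mathbb Q}$ for a Gaussian target. The closest work on the generated law is Heilmann & Ochs (2026), who study the unsquared Euclidean loss. They identify the field as a geometric median, show that Gaussians are reproduced, and prove improved Wasserstein error in two settings with point-mass contamination. They leave a general description of the induced distribution open.

**Temperature in generative models.** Tempering does not commute with adding noise (Goyal & Yadav, 2026). Existing methods therefore use likelihood-weighted training (Shih et al., 2023), MCMC (Du et al., 2023), or weighted particles (Skreta et al., 2025). Score rescaling changes the widths of separated Gaussian modes (Xu et al., 2026). In our setting, tempering comes from the loss alone. Garnier-Brun et al. (2026) study the exact score of Gibbs measures on correlated random landscapes. Our data model is a regularized multiplicative chaos (Kahane, 1985).

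**Tools.** We use the angular parameterization of Salimans & Ho (2022), the linearization of an M-estimator (Huber, 1964), and Wiener chaos estimates (Janson, 1997). Relating a weighted mean to a kernel-smoothed density is familiar from mean shift (Cheng, 1995).

## 3 THE GENERATED DENSITY

### 3.1 Stationary predictions and generators

Let $X_0\sim P$ and $X_1\sim\gamma$ be independent, where $\gamma$ is the standard Gaussian density on $\mathbb R^d$. Put $X_t=(1-t)X_0+tX_1$ and $Y=X_1-X_0$. A prediction $f$ is *stationary* at $(x,t)$ if

$$\mathbb E\big[\eta(|Y-f|^2)(Y-f)\mid X_t=x\big]=0.\tag{2}$$

Throughout, $\eta:[0,\infty)\to(0,\infty)$ is *admissible*: it is smooth and $|\eta^{(j)}(R)|\le C_j(1+R)^{-j}\eta(R)$ for all $j\ge1$.

The inverse-residual weight $(R+\varepsilon)^{-p}$ is admissible for all $p,\varepsilon>0$. It is strictly decreasing, so $\beta>1$. Computing chi-squared moments gives

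$$\lim_{\varepsilon\downarrow0}\beta=\begin{cases}d/(d-2p),&d>2p,\\ \infty,&d\le2p.\end{cases}\tag{3}$$

For $p\le1/2$, its potential is coercive with positive definite Hessian, so the stationary prediction is unique and smooth. For larger $p$, Equation (2) can have several roots. The following definition lets us avoid choosing among them.

A *regular trajectory* is a continuous path $(x_t)_{0\le t\le1}$ such that, near each of its points with $t>0$, the stationary prediction $f$ is unique and smooth, and $\dot x_t=f(x_t,t)$. A *stationary generator* is any measurable map sending $x_1$ to $x_0$ for every regular trajectory. Its other values are arbitrary. We write $Q$ for its output law under $\gamma$.

This definition covers one-call iMF. Its regression prediction is

$$\hat v=u+(t-r)\big(D_xu\;u(x,t,t)+\partial_tu\big),\qquad u=u(x,r,t).$$

Suppose that $u$ is $C^1$ and $\hat v$ is stationary along a regular trajectory. The diagonal gives $u(x_t,t,t)=f$, and hence

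$$\frac{d}{dt}\big\{x_t-(t-r)u(x_t,r,t)\big\}=f-\hat v=0.$$

If $u$ is continuous at $r=0$, then $x_1-u(x_1,0,1)=x_0$.

When the data lie in a linear subspace, the normal part of $Y$ is determined by $(x,t)$ and is fitted exactly. Our results then apply with $d$ equal to the dimension of the subspace.

### 3.2 The tempering law

Let $H$ be a centered stationary Gaussian field with covariance $\int e^{i\xi\cdot(x-y)}S(\xi)\,d\xi$. Assume that $S$ is compactly supported and

$$S(\xi)\le a^2(1+|\xi|)^{-d},\qquad V:=\int S\le V_0.\tag{4}$$

Each octave of frequencies thus carries variance $O(a^2)$. Neither isotropy nor separation of scales is required. Let $P_c$ be the probability law proportional to $e^{cH}\gamma$, and let $\Phi$ be the standard normal distribution function.

**Theorem 1 (Global tempering).** *Let $\eta$ be admissible and let the data law be $P_1$. For every stationary generator, chosen measurably in $H$,*

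$$\mathbb E\,\mathrm{TV}(Q,P_\beta)\le Ca,\tag{5}$$

*where $C$ depends only on $d$, $\eta$ and $V_0$. Moreover,*

$$\Big|\mathbb E\,\mathrm{TV}(Q,P_1)-\Big(2\Phi\big(\tfrac12|\beta-1|\sqrt V\big)-1\Big)\Big|\le Ca.\tag{6}$$

The function $(1+|\xi|)^{-d}$ is not integrable, so any $V$ is compatible with any $a$. Spreading a fixed variance evenly over $n$ octaves gives error $O(n^{-1/2})$ in (5), while the bias in (6) stays of order one.

Take $V$ large and then $a$ small. It follows that, for all $d$, $p$ and $\varepsilon$, the worst-case total variation bias of inverse-residual weighting over smooth positive densities equals one.

For convex losses, the standard Gaussian envelope can be replaced, for example by a finite Gaussian mixture with a common covariance.

**Proposition 2 (Other envelopes).** *Use inverse-residual weighting with $p\le1/2$. Let $\rho_0$ be proportional to a nondegenerate Gaussian density times $e^\psi$, with $\psi$ smooth and Lipschitz. Let $q_0$ be the density generated from $\rho_0$. For data proportional to $e^H\rho_0$, the expected total variation between $Q$ and the law proportional to $e^{\beta H}q_0$ tends to zero as $a\to0$ in (4).*

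The same exponent governs individual densities, with no randomness and no smallness assumption. Below, $C^s(U)$ denotes the local Hölder class.

**Theorem 3 (Local tempering).** *Let $P$ have a positive density $\rho\in C^s(U)$ on an open set $U$, with $s>0$. Let $f$ be smooth on $\mathbb R^d\times(0,1]$, with at most linear growth in $x$, locally uniformly in $t$. Assume that $f$ is stationary on $U\times(0,t_0)$ for some $t_0>0$.*

*Then the densities obtained by transporting $\gamma$ along $f$ converge locally uniformly on $U$, as $t\downarrow0$, to*

$$q=\rho^{\,\beta}e^{h},\qquad h\in C^{s'}(U)\ \text{ for every }s'<s+\min(s,1).\tag{7}$$

For $p\le1/2$ and compactly supported $P$, the stationary field satisfies these hypotheses automatically, because $x-tf$ lies in the convex hull of the support. For other admissible weights, the proof shows that the stationary field is unique and smooth at low noise on compact subsets of $U$.

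Stationarity is required only for $t<t_0$. A smooth correction applied at higher noise levels can therefore change $h$, but it cannot change the exponent.

**Corollary 4 (Exact generation forces smoothness).** *In Theorem 3, if $\beta\ne1$ and $q=\rho$ on $U$, then $\rho\in C^\infty(U)$.*

*Proof.* We have $(1-\beta)\log\rho=h$. Apply the theorem repeatedly. □

### 3.3 From the variance ratio to the exponent

For $0\le\phi\le\pi/2$, set

$$\lambda=\cos\phi+\sin\phi,\qquad t=\frac{\sin\phi}{\lambda},\qquad z=\lambda x,\qquad g=X_1\cos\phi-X_0\sin\phi.$$

Then $Y=\lambda g-\lambda'z$. Writing $f=\lambda b-\lambda'z$ turns the residual into $\lambda(g-b)$ and the flow into $dz/d\phi=b$. With $M=P/\gamma$, the conditional law of $g$ given $z$ is proportional to $\gamma(g)M(z\cos\phi-g\sin\phi)$.

Let $w_\phi(g)$ be the multiple of $\eta(\lambda^2|g|^2)$ for which $W_\phi=w_\phi\gamma$ is a probability density. We often omit the subscript. For a kernel $k$, define

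$$\langle k\rangle(z,\phi)=\int k(g)M(z\cos\phi-g\sin\phi)\,dg,\qquad N=\langle W\rangle,\qquad [k]=\frac{\langle k\rangle}{N}.$$

For $\phi>0$ these are convolutions, so they also make sense when $M$ is a measure. Put $m=[gW]$ and $\nu=[\nabla W]$. Moving derivatives onto the kernel gives

$$\nabla\langle k\rangle=\cot\phi\,\langle\nabla k\rangle,\qquad \nabla[k]=\cot\phi\,\big([\nabla k]-[k]\,\nu\big),\tag{8}$$

$$\partial_\phi N+\nabla\cdot(Nm)=N\big([\partial_\phi W]-z\cdot\nu\big).\tag{9}$$

By radial symmetry, $\int(g-b)w(g-b)\gamma(g)\,dg=-\Gamma(b)\,b$, where

$$\Gamma(b)=e^{-|b|^2/2}\int g_1\frac{\sinh(|b|g_1)}{|b|}\,W(g)\,dg$$

is smooth and positive. Set $\beta_\phi=1/\Gamma(0)$. Then $\beta_\phi=\beta+O(\phi)$ by (1). The kernel

$$k_b(g)=\Gamma(b)^{-1}(g-b)w(g-b)\gamma(g)+b\,W(g)$$

has integral zero, and stationarity is equivalent to

$$b=[k_b],\qquad\text{where }[k_0]=\beta_\phi\,m.\tag{10}$$

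These equations contain the mechanism. By (9), the field $m$ transports the smoothed density $N$, up to terms that carry no factor $1/\phi$. By (10), the learned field is $\beta m$ to first order at low noise. It therefore accumulates $\beta$ times as much log-density. The exact statement is the following.

**Proposition 5 (Density identity).** *Along a local flow $z_\phi$ of a smooth field $b$,*

$$\frac d{d\phi}\Big\{\log\big(\gamma(z_\phi)\det\nabla z_\phi\big)+\beta\log N(z_\phi,\phi)\Big\}=\mathcal R(z_\phi,\phi),\tag{11}$$

*where*

$$\mathcal R=\nabla\cdot(b-\beta m)+\beta\cot\phi\,(b-m)\cdot\nu-z\cdot(b+\beta\nu)+\beta[\partial_\phi W].\tag{12}$$

*Proof.* By Liouville's formula, the first logarithm has derivative $\nabla\cdot b-z\cdot b$. By (8) and (9), the derivative of $\log N$ along the flow is $[\partial_\phi W]-z\cdot\nu-\nabla\cdot m+\cot\phi\,(b-m)\cdot\nu$. □

For the stationary field, the first-order terms carrying a factor $1/\phi$ cancel in (12). In Theorem 3, what remains is smoother than the data. In Theorem 1, its integral concentrates at $-\beta(\beta-1)V/2$, which is exactly the constant needed to normalize the tempered law. Appendix A proves both facts.

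## 4 TEMPERATURE-NEUTRAL WEIGHTING

A continuous weight preserves every conditional mean only if it ignores the target (Anonymous, 2027, Corollary 4). Removing the tempering requires much less. By (1), $\beta=1$ exactly when $\eta(|G|^2)$ and $|G|^2$ are uncorrelated.

**Corollary 6 (A neutral weight with the same decay).** *For all $d$ and all $p,\varepsilon>0$, there is $c>\varepsilon$ such that*

$$\eta_c(R)=\frac{R+\varepsilon}{(R+c)^{p+1}}$$

*has $\beta=1$. With this weight, $\mathbb E\,\mathrm{TV}(Q,P_1)\le Ca$ in Theorem 1, and $q/\rho$ has the improved regularity (7) in Theorem 3.*

*Proof.* Each $\eta_c$ is admissible, and $\beta$ is continuous in $c$. At $c=\varepsilon$ we have the inverse-residual weight, so $\beta>1$. As $c\to\infty$, $\beta\to(d+\varepsilon)/(d+2+\varepsilon)<1$. □

The value of $c$ solves a scalar equation involving only $d$, $p$ and $\varepsilon$. For $p\ge1/2$, the gradient with respect to the prediction remains bounded.

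## 5 POWER-LAW SINGULARITIES

The preceding results concern densities that vary little within a single fine scale. A power law does not, and so gives an independent test of the exponent.

**Theorem 7 (Local dimension).** *Let $\rho\propto|x|^{\alpha-d}\gamma(x)$ with $\alpha>0$, and use inverse-residual weighting with $p\le1/2$. Put $T=\mathbb E[R\,\eta(R)]/\mathbb E\,\eta(R)$ for $R\sim\chi^2_\alpha$. As $\delta\downarrow0$,*

$$Q(|x|\le\delta)\asymp\delta^{\alpha'},\qquad \alpha'=\frac{d\,T}{T+d-\alpha}.\tag{13}$$

Suppose $d>2p$. As $\varepsilon\downarrow0$, we have $T\to(\alpha-2p)_+$, and so

$$\alpha'\to\frac{d\,(\alpha-2p)_+}{d-2p}.$$

For $\alpha>2p$, this is exactly the small-ball exponent of $\rho^{d/(d-2p)}$. It vanishes exactly when that power of $\rho$ fails to be integrable.

## 6 CONCLUSION

Adaptive weighting acts as a temperature on the fine structure of the data, and the Gaussian variance ratio gives its value. For planar data with $p=1/2$ and a small offset, fine density contrasts are approximately squared. In high dimension, the exponent is close to $1+2p/d$.

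Our results concern population stationary points, and their constants depend on $d$. They do not give the smooth factor in (7) in closed form, so they do not predict the proportions of widely separated classes. Curved data manifolds and finite networks remain open.

## A PROOFS

### A.1 Stationary predictions near a Gaussian law

Admissibility gives $|(\log\eta)'(R)|\le C/(1+R)$. Combine this with $1+|u+g|^2\le2(1+|u|^2)(1+|g|^2)$. For some integer $n$, uniformly in $b$ and $\phi$,

$$C^{-1}(1+|g|^2)^{-n}\le w(g-b)/w(b)\le C(1+|g|^2)^n.$$

A stationary $b$ is a weighted mean of $g$. For any center $g_0$, it therefore satisfies

$$|b-g_0|\le C\,\frac{\mathbb E[(1+|g-g_0|^2)^{n+1}\mid z]}{\mathbb E[(1+|g-g_0|^2)^{-n}\mid z]}.\tag{14}$$

Let $\ell_+$ and $\ell_-$ be the probability densities proportional to $(1+|g|^2)^{n+1}\gamma$ and $(1+|g|^2)^{-n}\gamma$. By (14), there is a constant $B\ge1$ such that every stationary prediction has $|b|\le B$ whenever $|[\ell_\pm-W]|\le1/2$.

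Let $\mathcal K_\phi$ consist of the scalar components of

$$k_b\ \ (|b|\le B),\qquad gW,\qquad \nabla W,\qquad \partial_\phi W,\qquad \ell_\pm-W,$$

and of their derivatives in $(g,b)$ of order at most three. All these kernels have integral zero. Each of them, and each further derivative in $(g,b,\phi)$, is uniformly bounded by $\gamma(g)$ times a polynomial. Define

$$\Omega(z,\phi)=\sup_{k\in\mathcal K_\phi}|[k]|,\qquad A=[\partial_bk_b|_{b=0}].$$

**Lemma 8 (Second-order expansion).** *There is $\omega_*>0$, depending only on $d$ and $\eta$, with the following property. On $\{\Omega<\omega_*\}$, the stationary prediction is unique and smooth, $|b|\le C\Omega\le1/2$, and*

$$\mathcal R=\beta\,\nabla\cdot(Am)+\beta(\beta-1)\cot\phi\;m\cdot\nu+O\big(\Omega^3/\phi+(1+|z|)\Omega\big).\tag{15}$$

*Proof.* Put $\Psi(z,b)=[k_b]$. For $j\le2$ and $|b|\le B$, Equation (8) gives $\partial_b^j\Psi=O(\Omega)$ and $\nabla_z\partial_b^j\Psi=O(\Omega/\phi)$.

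For small $\omega_*$, the map $\Psi(z,\cdot)$ is a contraction of the ball $|b|\le B$, which contains every root. This proves existence, uniqueness and the bound on $b$. The implicit function theorem gives smoothness and $\nabla b=O(\Omega/\phi)$.

Taylor expansion in $b$ yields $b=\beta_\phi m+Ab+e$, where $|e|+\phi|\nabla e|\le C\Omega^3$. Substituting this equation into itself gives

$$b=\beta_\phi m+\beta_\phi Am+e',\qquad |e'|+\phi|\nabla e'|\le C\Omega^3.$$

Insert this in (12) and use $\beta_\phi=\beta+O(\phi)$. □

### A.2 Local tempering

*Proof of Theorem 3.* Lowering $s$ slightly, assume that it is not an integer. Put $\theta=\min(s,1)$ and $\kappa=s-\theta$. Fix concentric closed balls $D\subsetneq D'\subset U$. We work on $D'\times(0,\phi_0]$, with $\phi_0$ small.

**Bounds on the brackets.** Split $P$ by a smooth cutoff that is compactly supported in $U$ and equals one near $D'$. Rotation invariance gives $\gamma(g)/\gamma(X_0)=\gamma(X_1)/\gamma(z)$. On the outer part of $P$ we have $|X_1|\ge c/\phi$. That part therefore contributes $O(e^{-c'/\phi^2})$ to each $\langle k\rangle$ and to each of its derivatives.

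The inner part of $M$ is compactly supported and $C^s$. Place up to $\lfloor s\rfloor$ derivatives on it and the rest on the kernel. Whenever the resulting kernel has integral zero, subtract the value of the differentiated function at $z\cos\phi$. This gives

$$|\nabla^jN|\le C_j\phi^{-(j-s)_+},\qquad |\nabla^j\langle k\rangle|\le C_j\phi^{\min(1,s-j)}\quad\text{if }\textstyle\int k=0.\tag{16}$$

Let $\mathcal A$ be the class of functions with $|\nabla^ju|\le C_j\phi^{-(j-\kappa)_+}$ for all $j\ge0$. The map $j\mapsto(j-\kappa)_+$ is superadditive. Hence $\mathcal A$ is closed under products and under composition with smooth functions. Also, $\nabla\mathcal A\subset\phi^{-1}\mathcal A$.

Since $N\to M>0$ uniformly, $1/N\in\mathcal A$. Since $\min(1,s-j)=\theta-(j-\kappa)_+$, we get $[k]\in\phi^\theta\mathcal A$ for kernels of integral zero. This includes every $b$-derivative of $k_b$, uniformly for $|b|\le B$.

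**Bounds on the field.** We have $\Omega=O(\phi^\theta)$, so Lemma 8 applies, and the given field equals the unique root. Differentiate $b=\Psi(z,b)$ exactly $j$ times. This expresses $(I-\partial_b\Psi)\nabla^jb$ as a sum of terms

$$\nabla_z^{j_0}\partial_b^i\Psi\cdot\nabla^{j_1}b\cdots\nabla^{j_i}b,\qquad j_0+\dots+j_i=j,\quad j_1,\dots,j_i<j.$$

By induction, $b\in\phi^\theta\mathcal A$. Consequently,

$$b-\beta_\phi m=\int_0^1\partial_b\Psi(z,\tau b)\,b\,d\tau\in\phi^{2\theta}\mathcal A.$$

Because $\theta\le1$, the same holds for $b-\beta m$, and (12) gives $\mathcal R\in\phi^{2\theta-1}\mathcal A$. Interpolating between integer orders, for every noninteger $r>s$,

$$\|b\|_{C^r}\le C\phi^{s-r},\qquad\|\mathcal R\|_{C^r}\le C\phi^{s+\theta-r-1}.\tag{17}$$

**Integration.** Choose nonintegers $s',s''$ with $s<s'<s+\theta$ and $\max(s',1)<s''<s+1$. By (17), $\|b\|_{C^{s''}}$ is integrable in $\phi$. The flow $z_\phi$ started from $z_0=x\in D$ therefore exists and stays in $D'$. Differentiating its equation and applying Grönwall's inequality shows that it is bounded in $C^{s''}$ and tends to the identity in $C^1$ as $\phi\downarrow0$.

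Let $q^\phi$ be the transported density in the variable $z$. It is smooth and positive for $\phi>0$, by the hypotheses on $f$. The product $q:=q^\phi(z_\phi)\det\nabla z_\phi$ does not depend on $\phi$. Hence $q^\phi\to q$ locally uniformly inside $D$. Integrating (11) gives

$$\log\frac q\gamma-\beta\log M=\Big(\log\frac{q^{\phi_0}}\gamma-\beta\log N(\cdot,\phi_0)\Big)\circ z_{\phi_0}+\int_0^{\phi_0}\mathcal R(z_\phi,\phi)\,d\phi.\tag{18}$$

Composition with $z_\phi$ is uniformly bounded on $C^{s'}$, and $\|\mathcal R\|_{C^{s'}}$ is integrable by (17). The right side is therefore $C^{s'}$. The left side differs from $\log q-\beta\log\rho$ by a quadratic polynomial. □

### A.3 Moment estimates for the landscape

Assume $a\le1$, since Theorem 1 is trivial otherwise. Put

$$M_c=e^{cH-c^2V/2},\qquad \chi(\xi)=\min(|\xi|,|\xi|^{-1}),\qquad\omega_\sigma^2=\int\chi(\sigma\xi)S(\xi)\,d\xi.$$

Let $\sigma_j=2^{-j}\pi/2$ and $\omega_j=\omega_{\sigma_j}$. Assumption (4) gives

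$$\omega_\sigma\le Ca,\qquad\sum_{j\ge0}\omega_j^2\le CV.\tag{19}$$

Write $\hat\psi(\xi)=\int\psi(x)e^{-i\xi\cdot x}dx$. We have $\|S^{*n}\|_\infty\le a^2V^{n-1}$. Expanding the covariance of $M_c$ and using Plancherel's identity, for $\psi\in L^1\cap L^2$,

$$\operatorname{Var}\int\psi M_c=\sum_{n\ge1}\frac{c^{2n}}{n!}\int|\hat\psi|^2S^{*n}\le C_c\,a^2\|\psi\|_{L^2}^2.\tag{20}$$

Below, $\|\cdot\|_r$ is the $L^r$ norm over $H$, and $\|k\|_*=\sup_g(1+|g|)^{d+3}(|k|+|\nabla k|)$.

**Lemma 9 (Linearization at one scale).** *Fix $x$ and $\sigma>0$. There are random variables $c_\sigma>0$ and $H_\sigma$ with the following property. Put $X(g)=H(x-\sigma g)-H_\sigma$, and define $E(k)$ by*

$$c_\sigma^{-1}\int k(g)M_1(x-\sigma g)\,dg=\int k+\int kX+E(k).$$

*Then, for every $2\le r<\infty$,*

$$\Big\|\int kX\Big\|_r\le C_r\|k\|_*\,\omega_\sigma,\qquad\|E(k)\|_r\le C_r\|k\|_*\,a\,\omega_\sigma.$$

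*Proof.* Split $H=H^{\rm lo}+H^{\rm hi}$ into independent parts at frequency $|\xi|=1/\sigma$. Set $H_\sigma=H^{\rm lo}(x)$ and $c_\sigma=e^{H_\sigma-\operatorname{Var}H_\sigma/2}$. Then $X=L+K$, where

$$L(g)=H^{\rm lo}(x-\sigma g)-H_\sigma,\qquad K(g)=H^{\rm hi}(x-\sigma g).$$

Also, $M_1(x-\sigma g)/c_\sigma=e^L\widetilde M$ with $\widetilde M=e^{K-\operatorname{Var}K/2}$.

The variance of $L(g)$ is at most $\min(4V,|g|^2\omega_\sigma^2)$. The field $K$ has spectral density $S_\sigma\le a^2|\xi|^{-d}\mathbf 1_{|\xi|>1}$, and $\int|\xi|^{-1}S_\sigma\le\omega_\sigma^2$. Together with $|\hat k(\xi)|\le C\|k\|_*/|\xi|$, these facts prove the first bound. They also give

$$\|S_\sigma\|_\infty\le a^2,\qquad\|S_\sigma^{*n}\|_\infty\le V^{n-2}\|S_\sigma\|_{L^2}^2\le V^{n-2}a^2\omega_\sigma^2\quad(n\ge2).$$

For deterministic $\psi$, the $n$th Wiener chaos component $I_n$ of $\int\psi\widetilde M$ satisfies $\|I_n\|_2^2=\frac1{n!}\int|\hat\psi|^2S_\sigma^{*n}$. Hypercontractivity states that $\|I_n\|_r\le(r-1)^{n/2}\|I_n\|_2$ (Janson, 1997, Chapter 5). Therefore

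$$\Big\|\int\psi K\Big\|_r\le Ca\|\psi\|_{L^2},\qquad\Big\|\int\psi(\widetilde M-1-K)\Big\|_r\le Ca\,\omega_\sigma\|\psi\|_{L^2}.\tag{21}$$

Now write

$$E(k)=\int k(e^L-1-L)+\int k(e^L-1)K+\int ke^L(\widetilde M-1-K).$$

For the first term, use $\|e^L-1-L\|_r\le C|g|^2\omega_\sigma^2$ and (19). For the other two, condition on $L$ and apply (21). Then use Minkowski's inequality with $\|e^L-1\|_r\le C|g|\omega_\sigma$ and $\|e^L\|_r\le C$. □

### A.4 Global tempering

*Proof of Theorem 1.* Multiplying $M$ by a constant changes no bracket $[k]$, so take $M=M_1$. Almost surely, $H$ is smooth. By Gaussian concentration on unit cubes and Borel–Cantelli, $H$ and each of its derivatives are $O(\sqrt{\log(2+|x|)})$. The brackets are therefore smooth up to $\phi=0$, where $\Omega=0$.

Fix $x$. Constants $C_x$ below are bounded by a polynomial in $|x|$.

**Step 1: uniform control near $x$.** Consider the blocks

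$$\mathcal B_j=\{(z,\phi):|z-x|\le\sigma_j,\ \sigma_j/2\le\phi\le\sigma_j\},\qquad j\ge0.$$

On $\mathcal B_j$, write $\langle k\rangle=\int\tilde k(g)M(x-\sigma_jg)\,dg$. Here $\tilde k$ is the pushforward of $k$ under

$$g\mapsto(x-z\cos\phi+g\sin\phi)/\sigma_j.$$

The dilation factor lies in $[1/\pi,1]$ and the translation is $O(1+|x|)$.

Let $k$ range over $\mathcal K_\phi\cup\{W_\phi\}$. The kernels $\tilde k$ form finitely many smooth families in the parameters $((z-x)/\sigma_j,\ \phi/\sigma_j,\ b)$, which range over a fixed compact convex set. The kernels and their first parameter derivatives have $\|\cdot\|_*\le C_x$.

Apply Lemma 9 at scale $\sigma_j$. Let $U_j$ be the supremum of $|\int\tilde kX|+|E(\tilde k)|$ over these families, and let $E_j$ be the supremum of $|E(\tilde k)|$. Both functionals are linear in the kernel, so they commute with parameter derivatives. The embedding $W^{1,r}\subset L^\infty$, with $r>2d+1$, now gives

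$$\|U_j\|_r\le C_x\omega_j,\qquad\|E_j\|_r\le C_xa\,\omega_j.\tag{22}$$

The same bounds follow for smaller $r$.

The number $N_*=N(\cdot,\pi/2)$ does not depend on $z$. It has mean one and variance $O(a^2)$, by (20). Let $\mathcal G_x$ be the event that $N_*\ge1/2$ and $U_j\le\min(1/2,\omega_*/3)$ for all $j$. By Markov's inequality and (19),

$$\Pr(\mathcal G_x^c)\le Ca^2+C_x\sum_j\omega_j^4\le C_xa^2.\tag{23}$$

For $k\in\mathcal K_\phi$, define the Gaussian variable

$$\overline{[k]}=\int k(g)H(z\cos\phi-g\sin\phi)\,dg.$$

It equals $\int\tilde kX$, because $\int k=0$. On $\mathcal G_x$, throughout $\mathcal B_j$,

$$\Omega\le2U_j<\omega_*,\qquad\big|[k]-\overline{[k]}\big|\le E_j+2U_j^2.\tag{24}$$

**Step 2: the density carried by regular trajectories.** On $\mathcal G_x$, Lemma 8 gives $|b|\le1/2$ on every block. The trajectory from $z_0=x$ thus obeys $|z_\phi-x|\le\phi/2$ and remains in $\{\Omega<\omega_*\}$ up to $\phi=\pi/2$.

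The set of points whose trajectories remain in $\{\Omega<\omega_*\}$ is open. On this set, $x\mapsto z_{\pi/2}(x)$ is an injective local diffeomorphism, and every stationary generator inverts it. Consequently,

$$Q(dx)\ge\mathbf 1_{\mathcal G_x}\,q(x)\,dx,\qquad q=\gamma(z_{\pi/2})\det\nabla z_{\pi/2}.$$

By (11),

$$\log\frac{q(x)}{\gamma(x)}=\beta H(x)-\frac{\beta V}2-\beta\log N_*+\int_0^{\pi/2}\mathcal R(z_\phi,\phi)\,d\phi.\tag{25}$$

**Step 3: reduction to a quadratic form.** Replace the brackets in the leading terms of (15) by their Gaussian versions:

$$\mathcal R_2=\beta\,\nabla\cdot(\bar A\bar m)+\beta(\beta-1)\cot\phi\;\bar m\cdot\bar\nu.$$

Since $\nabla\overline{[k]}=\cot\phi\,\overline{[\nabla k]}$, this is $\cot\phi$ times a fixed quadratic form in Gaussian brackets. In particular, $|\nabla\mathcal R_2|\le CU_j^2/\phi^2$ on $\mathcal B_j$.

On $\mathcal G_x$ and for $\phi\le\sigma_j$, we have $|z_\phi-x|\le C\sigma_jU_j'$, where $U_j'=\sum_{i\ge j}2^{j-i}U_i$. By (19) and (22), $\|U_j'\|_r\le C_xa$. Combining these bounds with (8), (15) and (24), on $\mathcal G_x$,

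$$\int_0^{\pi/2}|\mathcal R(z_\phi,\phi)-\mathcal R_2(x,\phi)|\,d\phi\le C_x\sum_j\big(U_j^2U_j'+U_jE_j+\sigma_jU_j\big).\tag{26}$$

By Hölder's inequality, the right side has $L^2$ norm at most $C_xa\sum_j(\omega_j^2+\sigma_j)\le C_xa$.

**Step 4: its mean.** The field $\bar A\bar m$ is stationary in $z$, so its divergence has mean zero. With $\zeta=\xi\sin\phi$, the Fourier multipliers of $\bar m$ and $\bar\nu$ are $i\nabla\hat W_\phi(\zeta)$ and $i\zeta\hat W_\phi(\zeta)$. Thus

$$\mathbb E\,\bar m\cdot\bar\nu=\int\hat W_\phi(\zeta)\;\zeta\cdot\nabla\hat W_\phi(\zeta)\,S(\xi)\,d\xi.$$

Replacing $W_\phi$ by $W_0$ changes the multiplier by $O(\phi\chi(\zeta))$, and hence changes the integral by $O(a^2\phi)$. Moreover,

$$\cot\phi\;\hat W_0(\zeta)\;\zeta\cdot\nabla\hat W_0(\zeta)=\tfrac12\,\partial_\phi\big(\hat W_0(\xi\sin\phi)^2\big).$$

Using $\hat W_0(0)=1$ and $S\le a^2$, we obtain

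$$\mathbb E\int_0^{\pi/2}\mathcal R_2\,d\phi=\frac{\beta(\beta-1)}2\int(\hat W_0^2-1)S+O(a^2)=-\frac{\beta(\beta-1)}2V+O(a^2).\tag{27}$$

**Step 5: its variance.** Kernels in $\mathcal K_\phi$ satisfy $|\hat k|\le C\chi$. The covariance of Gaussian brackets at angles $\phi$ and $\phi'$ is therefore bounded in absolute value by a constant times

$$\Lambda(\phi,\phi')=\int\chi(\phi\xi)\chi(\phi'\xi)S(\xi)\,d\xi\le Ca^2.$$

By Wick's formula and $\int_0^\infty\chi(\phi\xi)\,d\phi/\phi=2$,

$$\operatorname{Var}\int_0^{\pi/2}\mathcal R_2\,d\phi\le C\iint\Lambda^2\,\frac{d\phi\,d\phi'}{\phi\phi'}\le Ca^2\iint\Lambda\,\frac{d\phi\,d\phi'}{\phi\phi'}\le Ca^2V.\tag{28}$$

**Step 6: total variation.** Equations (25)–(28) show that, on $\mathcal G_x$,

$$q(x)=\gamma(x)M_\beta(x)e^{\mathcal E(x)},\qquad\|\mathbf 1_{\mathcal G_x}\mathcal E(x)\|_2\le C_xa.$$

Put $Z_c=\int M_c\gamma$. Since $Q$ and $P_\beta$ are both probability laws, a lower bound on $Q$ suffices:

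$$\mathrm{TV}(Q,P_\beta)\le|Z_\beta-1|+\int M_\beta\big(\mathbf 1_{\mathcal G_x^c}+\mathbf 1_{\mathcal G_x}|\mathcal E|\big)\gamma\,dx.\tag{29}$$

We have $\|M_\beta(x)\|_2=e^{\beta^2V/2}$. Cauchy–Schwarz, (20) and (23) bound the expectation of (29) by $Ca+a\int C_x\gamma\le Ca$. This proves (5).

Finally, (20) gives

$$\mathbb E\,\mathrm{TV}(P_1,P_\beta)=\tfrac12\mathbb E|M_1(0)-M_\beta(0)|+O(a).$$

The leading term is the total variation between $\mathcal N(V,V)$ and $\mathcal N(\beta V,V)$, which equals $2\Phi(|\beta-1|\sqrt V/2)-1$. The triangle inequality gives (6). □

### A.5 Other envelopes

*Proof of Proposition 2.* For data $\rho_0$, the conditional law of $g$ is a Gaussian tilted by a function with uniformly Lipschitz logarithm. That Gaussian has mean affine in $z$ and covariance bounded above and below. Centering (14) at its mean shows that the stationary field has linear growth, uniformly in $\phi$. With Appendix A.2, this shows that the flow is a diffeomorphism and that $q_0$ is a positive continuous probability density.

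Put $M^0=\rho_0/\gamma$ and $M=M^0M_1$. Fix $x$ and a small $\phi_0=\sigma_J$. Constants may now depend arbitrarily on $x$.

**Low noise.** Repeat Step 1 for $j\ge J$, with normalizer $c_{\sigma_j}M^0(x)$. Cut $M^0$ off near $x$. As in Appendix A.2, the outer part contributes an exponentially small term in every $L^r$. Absorbing the inner part, divided by $M^0(x)$, changes each kernel $\tilde k$ and its parameter derivatives by $O(\sigma_j)$ in $\|\cdot\|_*$. Both bounds in (22) therefore gain only an additive term $C_x\sigma_j$.

The resulting good event has probability $1-O(a^2+\phi_0^4)$. On it, Steps 3–5 over $(0,\phi_0)$ give

$$\int_0^{\phi_0}\mathcal R\,d\phi=-\tfrac12\beta(\beta-1)V+O_{L^2}\big(a+\phi_0+a^2\phi_0^{-d}\big),\qquad|z_{\phi_0}-x|\le\phi_0.$$

**High noise.** On $[\phi_0,\pi/2]$, apply (20) and Sobolev embedding. As $a\to0$, the integrals $\langle k\rangle$ and their derivatives converge in probability to those for $\rho_0$, locally uniformly in $(z,b,\phi)$. The roots are unique and nondegenerate because $p\le1/2$. The fields therefore converge locally in $C^1$, and the densities $q^{\phi_0}$ converge locally uniformly.

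**Conclusion.** Insert these facts in (18). Let $a\to0$ and then $\phi_0\to0$, using the convergence in Theorem 3 for $\rho_0$. We find

$$\frac{q(x)}{q_0(x)M_\beta(x)}\to1\quad\text{in probability},$$

where $q=0$ at points with no regular trajectory. Also $\int q_0M_\beta\to1$ in $L^1$, by (20) and truncation of $q_0$. As in (29), the expected total variation is at most

$$o(1)+\int q_0\;\mathbb E\Big[M_\beta\Big(1-\frac{q}{q_0M_\beta}\Big)_+\Big]dx.$$

This tends to zero by Cauchy–Schwarz and dominated convergence. □

### A.6 Power-law singularities

*Proof of Theorem 7.* Put $u=z\cot\phi$. The conditional density of $g$ is proportional to $\gamma(g)|u-g|^{\alpha-d}$. Its moments are bounded uniformly in $u$. By (14) and Jensen's inequality, $|b|\le C_0$ for some constant $C_0$.

By uniqueness and symmetry, $b$ is radial. The flow from $\phi=\pi/2$ to $\phi=\pi/4$ is therefore a radial diffeomorphism.

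The variable $y=u-g$ has density proportional to $|y|^{\alpha-d}\gamma(y)e^{u\cdot y}$, and its stationary prediction is $\Delta=u-b$. Along a ray, $\Delta_\phi(u)$ is a scalar function that is odd in $u$ and smooth up to $\phi=0$. It is positive for $u>0$, because pairing $y$ with $-y$ shows that the convex objective has negative slope at zero.

Linearize the stationarity equation at $u=0$ and $\phi=0$. With $R\sim\chi^2_\alpha$, this gives

$$\Delta_0'(0)=\frac{\mathbb E[R\eta]}{d\,\mathbb E\eta+2\,\mathbb E[R\eta']}=\frac T{T+d-\alpha}=\frac{\alpha'}d.$$

The second equality uses integration by parts: $\mathbb E[R\eta]=\alpha\,\mathbb E\eta+2\,\mathbb E[R\eta']$.

Set $\tau=\log\cot\phi\ge0$. The radial equation becomes

$$\frac{d\log u}{d\tau}=\cos^2\phi\,\frac{\Delta_\phi(u)}u+\sin^2\phi.$$

For $0<u\le2C_0$, the right side is bounded below by a positive constant and equals $\alpha'/d+O(u+e^{-\tau})$.

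Start from a small radius $u_0$ at $\tau=0$, and let $\tau_1$ be the time at which $u=2C_0$. The lower bound gives $\int_0^{\tau_1}u\,d\tau=O(1)$. Integrating the equation then shows that $e^{-\tau_1}\asymp u_0^{d/\alpha'}$.

At time $\tau_1$, we have $|z|=2C_0e^{-\tau_1}$. The remaining displacement is at most $C_0\phi\le C_0e^{-\tau_1}$. The final radius is therefore comparable to $u_0^{d/\alpha'}$.

Radial trajectories preserve order, and the density at $\phi=\pi/4$ is positive and continuous. Hence

$$Q(|x|\le\delta)\asymp\big(\delta^{\alpha'/d}\big)^d=\delta^{\alpha'}.\qquad\square$$
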